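\documentclass[12pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm,geometry}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Remark}[Theorem]{Remark}

\def\I{{\mathcal I}}
\def\J{{\mathcal J}}
\def\R{{\mathbb R}}
\def\N{{\mathbb N}}
\def\Q{{\mathbb Q}}
\def\ve{\varepsilon}
\def\co{\operatorname{co}}
\def\Gog{G\"{o}\u{g}\"{u}\c{s}}

\begin{document}
\title{Lower Envelopes and $c$-Regularity in Nonseparable Banach Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study when continuity of the lower envelopes of a family of weak-$*$ compact convex sets in $X^*$ is equivalent to $c$-regularity. The equivalence was known for weakly compactly generated $X$. We prove it for a class containing all weakly Lindel\"of determined spaces. For fibers with Borel support functions we prove it for $C(Z)$ with $Z$ a Rosenthal compactum, and we show that it holds in the dual of a separable space $Y$ exactly when $Y$ does not contain $\ell_1$. The equivalence has been asserted for all normed spaces, but it fails in an Asplund space. As an application we obtain a necessary and sufficient condition for the continuity of steepest descent directions.
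\end{abstract}
\maketitle

\section{Introduction}

Optimal values of parametric problems, envelopes in potential theory and gauges of ordering cones can all be written in the form
\[\I x(a)=\min\{x^*(x):x^*\in\J_a\}.\]
Here $x$ lies in a Banach space $X$, the parameter $a$ lies in a metric space $A$, and the \emph{fiber} $\J_a$ is a weak-$*$ compact convex subset of $X^*$. One would like to recognize the continuity of these \emph{lower envelopes} from limits of sequences of functionals. A point $a$ is \emph{$c$-regular} if, whenever $a_j\to a$, the weak-$*$ limits of sequences $x_j^*\in\J_{a_j}$ make up exactly the set $\J_a$.

The main result of \Gog{} \cite[Corollary 3.3(c)]{G} states that, under conditions called $\J0$--$\J3$, all lower envelopes are continuous at $a$ if and only if $a$ is $c$-regular. The corresponding statement with neighborhoods in place of sequences is classical \cite[Chapter II]{CV}, and it gives the sequential one when $X$ is separable. In general one has to make a selection with values in a nonmetrizable set, a type of problem that goes back to Corson and Lindenstrauss \cite{CL}. The best positive result known to us is due to Fitzpatrick and Lewis \cite{FL}. They showed that, for weakly compactly generated $X$, the support functions of a sequence of fibers converge pointwise if and only if the fibers are uniformly bounded and converge weak-$*$. The result of \cite{G} is stated for every normed space, but we shall see that it is false in that generality.

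In this paper we extend the characterization beyond weakly compactly generated spaces (Theorem \ref{Th:Main}). The conditions $\J1$--$\J3$ are not assumed; they become consequences of continuity. First, the theorem holds for arbitrary fibers in a class of spaces that contains all weakly Lindel\"of determined ones. Second, it holds in spaces whose functionals are represented by functions of the first Baire class, provided that the fibers have Borel support functions. Every weak-$*$ separable fiber has one. This case includes $C(Z)$ for every Rosenthal compactum $Z$, for instance the split interval, and the dual of the James tree space. For duals of separable spaces it gives an exact answer: the characterization holds for such fibers in $X=Y^*$ if and only if $Y$ does not contain $\ell_1$ (Corollary \ref{Cor:Dual}). This strengthens the Odell--Rosenthal theorem \cite{OR}, which corresponds to one particular family of fibers.

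The Baire class case is the main part of the work. Points of type $G_\delta$ in the limit fiber are easy to reach by sequences, and they are dense by a theorem of Bourgain \cite{B}. However, a diagonal argument does not reach the remaining points. We reach them by integrating over a Polish space of convergent sequences. That space is produced by forcing and absoluteness, a method applied to Rosenthal compacta by Todorcevic \cite{T2}; the result is a theorem of ZFC. We do not know whether the Borel assumption can be removed.

Some restriction on $X$ is needed. Example \ref{Ex:Asplund} satisfies $\J0$--$\J3$ in an Asplund space and has continuous envelopes, but it is not $c$-regular. Together with Example \ref{Ex:Mono} it also separates the three notions of regularity that are identified in \cite[Corollary 2.5]{G}.

In Section \ref{Sec:Descent} we turn to the steepest descent directions of Gra\~na Drummond and Svaiter \cite{DS}. For a varying cone, $c$-regularity appears in \cite[Theorem 4.2]{G} as a sufficient condition for their continuity. We show that for normalized generating sets it is also necessary in the settings above.

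\section{$C$-regularity}\label{Sec:Creg}

Throughout, $X$ is a real Banach space, and topological terms for subsets of $X^*$ refer to the weak-$*$ topology. A \emph{family} over a metric space $A$ assigns to each $a\in A$ a nonempty compact convex set $\J_a\subset X^*$. This is the condition $\J0$ of \cite{G}.

Let $s=\{a_j\}$ converge to $a$. As in \cite{G}, we write $\J_a^s$ for the set of limits of sequences $x^*_j\in\J_{a_j}$, $\J_a^{ws}$ for the set of limits of their subsequences, and $\J_a^{cs}$ for the closed convex hull of $\J_a^{ws}$. The point $a$ is \emph{$c$-regular}, \emph{$c_1$-regular} or \emph{$c_2$-regular} if, respectively, $\J_a^s$, $\J_a^{ws}$ or $\J_a^{cs}$ does not depend on $s$. The constant sequence shows that the common value is then $\J_a$. Each of the three properties implies the next. The other conditions of \cite{G}, imposed for all $a$ and $s$, are:
\begin{itemize}
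\item[$\J1$:] each sequence $x_j^*\in\J_{a_j}$ has a convergent subsequence;
\item[$\J2$:] $\bigcap_s\J_a^s\ne\emptyset$;
\item[$\J3$:] $\J_a^{cs}$ is compact.
\end{itemize}

In this section we work along a single sequence. For nonempty compact convex sets $L_j,L\subset B_{X^*}$ we write $L_j\to L$ if
\[\max_{q\in L_j}q(x)\longrightarrow\max_{q\in L}q(x)\qquad\text{for every }x\in X.\]
A \emph{selection} is a sequence $q_j\in L_j$, and $l(L_j)$ is the convex set of limits of convergent selections. Our goal is the equality $l(L_j)=L$. The first lemma is standard.

\begin{Lemma}\label{Lem:Basic}
Let $L_j\to L$.
\begin{enumerate}
\item Every cluster point of a selection lies in $L$.
\item If $p\in L$ and $D\subset X$ is countable, then some selection converges to $p$ pointwise on $D$.
\item Every $G_\delta$ point of $L$ lies in $l(L_j)$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Part (1) follows from the separation theorem. For (2) we may take $D=\{x_i\}\subset B_X$. The images of $L_j$ under $q\mapsto(q(x_1),\dots,q(x_n))$ converge to the image of $L$ in the Hausdorff metric of $\R^n$, because their support functions converge. Hence
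\[\min_{q\in L_j}\sum_i2^{-i}|q(x_i)-p(x_i)|\longrightarrow0,\]
and we select minimizers. If $p$ is a $G_\delta$ point, choose a countable $D$ such that no other point of $L$ agrees with $p$ on $D$. By (1), the selection given by (2) has $p$ as its only cluster point. This proves (3).
\end{proof}

The space $X$ has Corson's \emph{property} (C) if every collection of closed convex subsets of $X$ with empty intersection has a countable subcollection with empty intersection. Pol \cite{P2} proved that this is equivalent to the following: each point in the closure of a set $W\subset B_{X^*}$ lies in the closed convex hull of a countable subset of $W$. A compact space is \emph{monolithic} (more precisely, $\aleph_0$-monolithic) if its separable closed subsets are metrizable. The next proof uses a convex form of the free sequence argument of Arhangel'skii \cite{Ar}.

\begin{Theorem}\label{Th:Mono}
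Suppose that $X$ has property {\rm(C)} and $B_{X^*}$ is monolithic. If $L_j\to L$, then $l(L_j)=L$.
\end{Theorem}

\begin{proof}
We show that $l(L_j)$ is closed and dense in $L$. Let $p$ be in its closure. By Pol's theorem and convexity, $p$ is in the closure of a countable set $\{p_n\}\subset l(L_j)$. Choose a selection converging to each $p_n$, and let $H$ be the closure of the set of all their terms. Then $H$ contains $p$ and has a compatible metric $d$. For every $n$,
\[\limsup_j d(p,L_j\cap H)\le d(p,p_n).\]
So the left side is zero, and $p\in l(L_j)$.

Every nonempty open subset of $L$ contains a nonempty closed convex $G_\delta$ subset $F_0$ of $L$, obtained by fixing the values at finitely many vectors. By Lemma \ref{Lem:Basic}(3) it suffices to find a $G_\delta$ point of $L$ in $F_0$. Suppose there is none. We construct decreasing nonempty closed convex $G_\delta$ sets $F_\alpha$ and points $p_\alpha\in F_\alpha$ for $\alpha<\omega_1$, taking intersections at limit stages.

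Given $F_\alpha$, pick $p_\alpha\in F_\alpha$ and put $H_\alpha=\overline{\co}\{p_\beta:\beta\le\alpha\}$. This set is metrizable, whereas $F_\alpha$ has no $G_\delta$ point. So there is $q\in F_\alpha\setminus H_\alpha$. Take $x\in X$ that strictly separates $q$ from $H_\alpha$, and let
\[F_{\alpha+1}=\{q'\in F_\alpha:q'(x)=q(x)\}.\]
Then $F_{\alpha+1}\cap H_\alpha=\emptyset$. By compactness there is a point in $\bigcap_\alpha\overline{\{p_\beta:\beta\ge\alpha\}}$. It lies in every $F_\alpha$, and by Pol's theorem it lies in some $H_\alpha$. This is a contradiction.
\end{proof}

We now turn to the first Baire class. A \emph{Baire-one} function is a pointwise limit of a sequence of continuous real functions. A \emph{Rosenthal compactum} is a space homeomorphic to a pointwise compact set of Baire-one functions on a Polish space. We need the following known facts.

\begin{Theorem}\label{Th:Known}
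Let $H$ be a nonempty Rosenthal compactum.
\begin{enumerate}
\item $H$ is sequentially compact \cite{R}, and each point in the closure of a subset of $H$ is the limit of a sequence from that subset \cite{BFT}.
\item $H$ has a $G_\delta$ point \cite{B}.
\item If $D$ is a countable dense subset of $H$, then $\{u|_D:u\in C(H)\}$ is an analytic subset of $\R^D$ \cite{God}.
\end{enumerate}
\end{Theorem}

The next lemma passes from vanishing at each point separately to vanishing everywhere. Its proof builds an independent sequence in the sense of Rosenthal. We use the Baire property of analytic sets and the Kuratowski--Ulam theorem \cite{Ke}. Let $\Omega=\{0,1\}^{\N}$ carry the coin-tossing measure.

\begin{Lemma}\label{Lem:Average}
Let $\Sigma$ and $T$ be nonempty Polish spaces and let $f:\Sigma\times T\to[-1,1]$ be Baire-one. For a Borel map $\xi:\Omega\to\Sigma$ put
\[g_\xi(t)=\int_\Omega f(\xi(\omega),t)\,d\omega.\]
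Assume that
\begin{enumerate}
\item for each $t\in T$ the zeros of $f(\cdot,t)$ are dense in $\Sigma$;
\item every sequence of functions of the form $g_\xi$ has a pointwise convergent subsequence.
\end{enumerate}
Then $g_\xi\equiv0$ for some $\xi$.
\end{Lemma}

\begin{proof}
Give $\Sigma$ and $T$ complete metrics bounded by $1$. Let $\Lambda$ be the Polish space of Borel maps $\Omega\to\Sigma$, modulo equality almost everywhere, with the metric $\int d(\xi(\omega),\eta(\omega))\,d\omega$. If $f_n:\Sigma\times T\to[-1,1]$ are continuous and tend to $f$, then the functions $\int f_n(\xi(\omega),t)\,d\omega$ are continuous on $\Lambda\times T$ and tend to $g_\xi(t)$. So $(\xi,t)\mapsto g_\xi(t)$ is Baire-one. It follows that
\begin{equation}\label{Eq:Comeager}
\{\xi\in\Lambda:g_\xi(t)=0\}\ \text{ is comeager for each }t\in T.
\end{equation}
Indeed, this set is $G_\delta$. It contains the finitely valued maps whose values are zeros of $f(\cdot,t)$, and these are dense by (1).

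Suppose that no $g_\xi$ vanishes identically. For $\ve>0$ and a Borel set $P\subset T$ consider the analytic set
\[\Lambda(P)=\{\xi:g_\xi(t)>\ve\text{ for some }t\in P\}.\]
After replacing $f$ by $-f$ if necessary, we can fix $\ve$ so that $\Lambda(T)$ is nonmeager. Starting from $P_\emptyset=T$, we construct maps $\eta_k\in\Lambda$ and closed sets $P_\tau$ of diameter at most $2^{-k}$, $\tau\in\{0,1\}^k$, such that
\[\Lambda_k=\bigcap_{\tau\in\{0,1\}^k}\Lambda(P_\tau)\]
is nonmeager and
\begin{equation}\label{Eq:Split}
P_{\tau0}\subset P_\tau\cap\{g_{\eta_k}<\ve/2\},\qquad
P_{\tau1}\subset P_\tau\cap\{g_{\eta_k}>\ve\}.
\end{equation}

Suppose that the sets of level $k$ are given. With $\tau$ ranging over $\{0,1\}^k$, define analytic subsets of $\Lambda_k\times\Lambda$ by
\begin{align*}
R_0&=\{(\xi,\eta):\ \forall\tau\ \exists t\in P_\tau\quad g_\xi(t)>\ve,\ g_\eta(t)<\ve/2\},\\
R_1&=\{(\xi,\eta):\ \forall\tau\ \exists t\in P_\tau\quad g_\xi(t)>\ve,\ g_\eta(t)>\ve\}.
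\end{align*}
For $\xi\in\Lambda_k$ choose points $t_\tau\in P_\tau$ with $g_\xi(t_\tau)>\ve$. By \eqref{Eq:Comeager}, applied to these finitely many points, $(\xi,\eta)\in R_0$ for comeager many $\eta$. By the Kuratowski--Ulam theorem, $(\Lambda_k\times\Lambda)\setminus R_0$ is meager.

Next we show that $R_1$ is nonmeager. Let $\pi_n^i:\Omega\to\Omega$ insert the digit $i$ in the $n$th place. The map
\[\Phi_n(\xi)=(\xi\circ\pi_n^0,\ \xi\circ\pi_n^1)\]
is a homeomorphism of $\Lambda$ onto $\Lambda\times\Lambda$. The Rademacher coefficients of a bounded measurable function tend to zero, so for fixed $\xi$, $t$ and $i$,
\[g_{\xi\circ\pi_n^i}(t)=2\int_{\{\omega_n=i\}}f(\xi(\omega),t)\,d\omega\longrightarrow g_\xi(t).\]
Applying this at the points $t_\tau$, we get $\Lambda_k\subset\bigcup_n\Phi_n^{-1}(R_1)$. Hence $R_1$ is nonmeager.

Thus $R_0\cap R_1$ is nonmeager. By the Kuratowski--Ulam theorem its section at some $\eta=\eta_k$ is nonmeager. This section is
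\[\bigcap_\tau\Big(\Lambda\big(P_\tau\cap\{g_{\eta_k}<\ve/2\}\big)\cap\Lambda\big(P_\tau\cap\{g_{\eta_k}>\ve\}\big)\Big).\]
Since $g_{\eta_k}$ is Baire-one, each of the $2^{k+1}$ subsets of $T$ in this formula is a countable union of closed sets of diameter at most $2^{-k-1}$. The operation $\Lambda(\cdot)$ commutes with unions. So we can choose one closed piece of each subset and keep the intersection nonmeager. These pieces are the sets of level $k+1$.

All the sets $P_\tau$ are nonempty. By completeness and \eqref{Eq:Split}, for every $\tau\in\{0,1\}^{\N}$ there is a point $t$ such that $g_{\eta_k}(t)>\ve$ when $\tau(k)=1$ and $g_{\eta_k}(t)<\ve/2$ when $\tau(k)=0$. Therefore no subsequence of $\{g_{\eta_k}\}$ converges pointwise, contrary to (2).
\end{proof}

For a Polish space $T$ we regard $[-1,1]^T$ as the unit ball of $\ell_1(T)^*$. We call a nonempty compact convex set $L\subset[-1,1]^T$ \emph{Borel determined} if, for all rationals $r_1,\dots,r_n$, the function
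\[(t_1,\dots,t_n)\longmapsto\max_{q\in L}\sum_i r_iq(t_i)\]
is Borel on $T^n$. This holds if $L$ is separable and consists of Baire-one functions, since the maximum is then a countable supremum of Borel functions.

\begin{Theorem}\label{Th:Baire}
Let $T$ be a Polish space and let $L_j\to L$ in $[-1,1]^T$. Suppose that $L$ and all $L_j$ consist of Baire-one functions, and that each $L_j$ is Borel determined. Then $l(L_j)=L$.
\end{Theorem}

\begin{proof}
We use the basic theory of forcing over countable transitive models, and Mostowski's theorem that $\Pi^1_1$ statements are absolute for transitive models; see \cite{J}.

Fix $p\in L$. Composing with a continuous surjection, we may assume that $T=\N^{\N}$. Replacing each $q$ by $(q-p)/2$, we may assume that $p=0$. Write $L_\infty=L$. Let $E$ be the rational vector space of finitely supported functions $v:T\to\Q$, with its natural standard Borel structure. Put
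\[\langle q,v\rangle=\sum_t q(t)v(t),\qquad h_j(v)=\max_{q\in L_j}\langle q,v\rangle\quad(j\le\infty).\]
The functions $h_j$ are Borel, and so is their limit $h_\infty$.

\smallskip
\noindent\emph{Step 1: an absolute form of the hypotheses.} Consider the following statements about Borel functions $h_j:E\to\R$, $j\le\infty$.
\begin{itemize}
\item[(A1)] Each $h_j$ is sublinear over $\Q$, and $|h_j(v)|\le\|v\|_1$.
\item[(A2)] $h_j\to h_\infty$ pointwise, and $h_\infty\ge0$.
\item[(A3)] There do not exist $j\le\infty$, a nonempty countable $D\subset T$, a function $q:D\to\R$ and rationals $r<r'$ such that $\langle q,v\rangle\le h_j(v)$ for all $v$ supported in $D$, and both $\{q<r\}$ and $\{q>r'\}$ are dense in $D$.
\end{itemize}
They are $\Pi^1_1$ statements in a real $z$ that codes the functions $h_j$.

Assume (A1), and let
\[L(h_j)=\{q\in[-1,1]^T:\langle q,v\rangle\le h_j(v)\text{ for all }v\in E\}.\]
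The Hahn--Banach theorem holds, with its usual proof, for real-valued functionals on rational vector spaces. So $L(h_j)$ is a nonempty compact convex set with support function $h_j$, and every function on $D$ dominated by $h_j$ as in (A3) extends to a member of $L(h_j)$. By Baire's theorem, a function on $T$ fails to be Baire-one exactly when its restriction to some nonempty countable set has the two density properties in (A3) for some $r<r'$. Thus (A3) says that all the sets $L(h_j)$ consist of Baire-one functions. For our functions $L(h_j)=L_j$ by separation, so (A1)--(A3) hold.

By a \emph{code} we mean a map $c:\N^{<\N}\to\Q\cap[-1,1]$. Every Baire-one function $q:T\to[-1,1]$ has the form $q(t)=\lim_nc(t|n)$ for some code $c$. To see this, let $\varphi_k:T\to[-1,1]$ be continuous and tend to $q$. For a finite sequence $w$ take the largest $k$ with $1\le k\le|w|$ such that $\varphi_k$ has oscillation at most $1/k$ on the set of extensions of $w$. Let $c(w)$ be within $2/k$ of the values of $\varphi_k$ there, and let $c(w)=0$ if there is no such $k$. Along each $t$ the chosen $k$ tends to infinity, so $c$ is as required.

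\smallskip
\noindent\emph{Claim. If {\rm(A1)--(A3)} hold and $D\subset T$ is countable, then there are codes $c_j$, $j\le\infty$, such that}
\begin{itemize}
\item[(A4)] \emph{the limits $q_j(t)=\lim_nc_j(t|n)$ exist for all $t$ and all $j\le\infty$, $q_j\in L(h_j)$, and $q_j\to q_\infty$ pointwise,}
\end{itemize}
\emph{and such that $q_\infty=0$ on $D$.}

\smallskip
Indeed, $L(h_j)\to L(h_\infty)$ because $E$ is dense in $\ell_1(T)$. The set $\{q\in L(h_\infty):q|_D=0\}$ contains $0$, is $G_\delta$ in $L(h_\infty)$, and is a Rosenthal compactum. By Theorem \ref{Th:Known}(2) it contains a $G_\delta$ point $q_\infty$ of $L(h_\infty)$. Lemma \ref{Lem:Basic}(3) gives the $q_j$, and we take codes for them and for $q_\infty$. This proves the Claim. Note that (A4) is a $\Pi^1_1$ statement in $z$ and the codes.

\smallskip
\noindent\emph{Step 2: a Polish space of convergent selections.} Let $M$ be a countable transitive model of a sufficiently large finite part of ZFC with $z\in M$. Put $D=T\cap M$, and consider the forcing $D^{<\N}\in M$, ordered by extension. Give the countable set $D$ the discrete topology. The set $\Sigma$ of $M$-generic sequences is a dense $G_\delta$ subset of $D^{\N}$, hence a Polish space.

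Each $\sigma\in\Sigma$ enumerates $D$, so $D$ is countable in $M[\sigma]$. By absoluteness, (A1)--(A3) hold in $M[\sigma]$. Hence the Claim applies to $D$ inside every $M[\sigma]$. By the maximal principle there is a name in $M$ for a sequence $(\dot c_j)_{j\le\infty}$ of codes that is forced to satisfy the conclusion of the Claim. Let $c_j^\sigma$ be the interpretation of $\dot c_j$. By absoluteness again, (A4) is true for these codes in the universe. So they define functions
\begin{equation}\label{Eq:Selections}
q_j^\sigma\in L_j\quad(j\le\infty),\qquad q_j^\sigma\to q_\infty^\sigma\ \text{ on all of }T,\qquad q_\infty^\sigma|_D=0.
\end{equation}
Each value $c_j^\sigma(w)$ is forced by an initial segment of $\sigma$. Thus $(\sigma,t)\mapsto c_j^\sigma(t|n)$ is continuous, and $(\sigma,t)\mapsto q_j^\sigma(t)$ is Baire-one on $\Sigma\times T$.

We check that $f(\sigma,t)=q_\infty^\sigma(t)$ satisfies condition (1) of Lemma \ref{Lem:Average} for every $t\in T$, whether or not $t\in M$. Suppose that $f(\cdot,t)$ has no zero in some nonempty open subset of $\Sigma$. That subset is covered by the closed sets
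\[\{\sigma:\theta c_\infty^\sigma(t|n)\ge1/N\text{ for all }n\ge N\},\qquad\theta=\pm1,\quad N\ge1.\]
By the Baire category theorem, one of them contains all $\sigma\in\Sigma$ that extend some condition $\sigma_0$. Fix these $\theta$, $N$ and $\sigma_0$. Let $W$ be the tree of all $w\in\N^{<\N}$ such that
\[\sigma_0\Vdash\theta\dot c_\infty(w|n)\ge1/N\qquad\text{whenever }N\le n\le|w|.\]
Then $W\in M$, and $t$ is a branch of $W$. Well-foundedness is absolute, so $W$ has a branch $t'\in M$. For $\sigma\in\Sigma$ extending $\sigma_0$ we get $|q_\infty^\sigma(t')|\ge1/N$. Since $t'\in D$, this contradicts \eqref{Eq:Selections}.

\smallskip
\noindent\emph{Step 3: averaging.} For a Borel map $\xi:\Omega\to\Sigma$ and $j\le\infty$ put
\[\bar q_j^{\,\xi}(t)=\int_\Omega q_j^{\xi(\omega)}(t)\,d\omega.\]
Integrating the inequalities $\langle q_j^\sigma,v\rangle\le h_j(v)$ shows that $\bar q_j^{\,\xi}\in L_j$. In particular $g_\xi=\bar q_\infty^{\,\xi}$ lies in the sequentially compact set $L$, so condition (2) of Lemma \ref{Lem:Average} holds. The lemma gives $\xi$ with $\bar q_\infty^{\,\xi}=0$. By \eqref{Eq:Selections} and dominated convergence, the selection $\bar q_j^{\,\xi}$ converges pointwise to $0=p$.
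\end{proof}

For separable sets no representation by functions has to be given in advance.

\begin{Corollary}\label{Cor:Separable}
Let $L_j\to L$ in $B_{X^*}$. If each $L_j$ is separable and $H=\overline{\co}\bigcup_jL_j$ is a Rosenthal compactum, then $l(L_j)=L$.
\end{Corollary}

\begin{proof}
By Lemma \ref{Lem:Basic}(1) and (2), $L\subset H$ and $\max_{L_j}u\to\max_Lu$ for each $u\in C(H)$. Let $D$ be a countable dense subset of $H$ that is closed under midpoints. Let $\mathcal U$ be the set of continuous affine functions $H\to[-1,1]$. A function $u\in C(H)$ belongs to $\mathcal U$ if and only if $u|_D$ is bounded by $1$ and preserves midpoints. These are closed conditions in $\R^D$, so $\{u|_D:u\in\mathcal U\}$ is analytic by Theorem \ref{Th:Known}(3).

We can therefore write $\mathcal U=\{u_t:t\in\N^{\N}\}$ with $t\mapsto u_t(q)$ continuous for $q\in D$. By Theorem \ref{Th:Known}(1) this function is Baire-one for every $q\in H$. The map $q\mapsto(u_t(q))_t$ is an affine homeomorphism of $H$ onto its image, and Theorem \ref{Th:Baire} applies to the images of $L_j$ and $L$.
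\end{proof}

\begin{Remark}
Convexity is essential in Theorem \ref{Th:Baire}. Building on work of Horowitz and Shelah, Schrittesser \cite[Theorem 1.2]{Sch} constructed a compact set $T\subset\prod_j\{0,\dots,j\}$ with two properties: distinct members of $T$ agree at only finitely many places, and every element of the product agrees infinitely often with some member of $T$. The finite sets
\[F_j=\{1_{\{t\in T:\,t(j)=k\}}:k\le j\}\subset C(T)\]
converge in the Vietoris topology to the Rosenthal compactum $\{0\}\cup\{1_{\{t\}}:t\in T\}$. Each $1_{\{t\}}$ is the limit of a selection from the $F_j$. By the second property, $0$ is not.
\end{Remark}

\section{Lower envelopes}\label{Sec:Envelopes}

We first record the part of the characterization in \cite{G} that is valid in every space. It is essentially \cite[Proposition 3.2]{G}.

\begin{Proposition}\label{Prop:C2}
Suppose that $\J1$ holds for the sequences converging to $a$. Then all lower envelopes are continuous at $a$ if and only if $a$ is $c_2$-regular.
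\end{Proposition}

\begin{proof}
If $s=\{a_j\}$ converges to $a$, then
\[\liminf_j\I x(a_j)=\inf\{x^*(x):x^*\in\J_a^{ws}\}.\]
The inequality $\le$ is immediate. For the other one, apply $\J1$ to minimizers along a subsequence that realizes the lower limit. By separation, $\J_a^{cs}=\J_a$ if and only if this lower limit equals $\I x(a)$ for all $x$. That holds for every $s$ exactly when all $\I x$ are continuous at $a$.
\end{proof}

A \emph{Baire parametrization} of $X$ is a map $t\mapsto x_t$ from a Polish space $T$ into $B_X$ such that the $x_t$ span a dense subspace and $t\mapsto x^*(x_t)$ is Baire-one for each $x^*\in X^*$. With respect to it, a fiber $\J_b$ is \emph{Borel determined} if $\I(\sum_i r_ix_{t_i})(b)$ is a Borel function of $(t_1,\dots,t_n)$ for all rationals $r_1,\dots,r_n$. Separable fibers always have this property. We can now state the main result.

\begin{Theorem}\label{Th:Main}
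Let $\J$ be a family in $X^*$ over a metric space $A$. Assume one of the following:
\begin{itemize}
\item[(a)] $X$ has a Baire parametrization for which the fibers are Borel determined;
\item[(b)] the separable closed subsets of $B_{X^*}$ are Rosenthal compacta, and the fibers are separable;
\item[(c)] $B_{X^*}$ is monolithic and $X$ has property {\rm(C)}.
\end{itemize}
Then for each $a\in A$ the following are equivalent:
\begin{itemize}
\item[(i)] $\I x$ is continuous at $a$ for every $x\in X$;
\item[(ii)] the fibers are uniformly bounded near $a$, and $a$ is $c$-regular.
\end{itemize}
\end{Theorem}

\begin{proof}
In each case the closure of a bounded sequence in $X^*$ is a Rosenthal compactum, so $B_{X^*}$ is sequentially compact. Thus (ii) gives $\J1$ at $a$, and (i) follows from Proposition \ref{Prop:C2}.

Assume (i). If $a_j\to a$ and $x_j^*\in\J_{a_j}$, then
\[\I x(a_j)\le x_j^*(x)\le-\I(-x)(a_j),\]
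so $\{x_j^*\}$ is bounded by the uniform boundedness principle. Since $A$ is metric, the fibers are uniformly bounded near $a$. After scaling we may assume that they lie in $B_{X^*}$ there. For $s=\{a_j\}$ converging to $a$, condition (i) says that $\J_{a_j}\to\J_a$. We conclude that $\J_a^s=\J_a$ by Theorem \ref{Th:Mono} in case (c) and by Corollary \ref{Cor:Separable} in case (b). In case (a), the map $x^*\mapsto(x^*(x_t))_t$ is an affine homeomorphism of $B_{X^*}$ into $[-1,1]^T$. It is the adjoint of an operator $\ell_1(T)\to X$, so it preserves the convergence of the sets, and Theorem \ref{Th:Baire} applies.
\end{proof}

If (i) holds at every point, the proof shows that $\J1$--$\J3$ hold as well. Boundedness cannot be left out of (ii): consider $\J_{1/j}=\co\{0,je_j\}$ and $\J_0=\{0\}$ in $\ell_2$.

\begin{Remark}
The dual ball of a weakly Lindel\"of determined space is a Corson compactum, so it is monolithic and countably tight. Hence (c) covers these spaces, and in particular the weakly compactly generated spaces of \cite{FL}. It also covers Pol's weakly Lindel\"of space $C(Z)$ from \cite{P1}, where $Z$ is scattered and its countable subsets have countable closures.

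If $Z$ is a Rosenthal compactum, then $C(Z)$ has a Baire parametrization; compare \cite{God}. Represent $Z$ by Baire-one functions $T_0\to[-1,1]$. Let $T$ be the disjoint union of the powers $T_0^n$, $n\ge0$, and put $x_{(t_1,\dots,t_n)}(z)=z(t_1)\cdots z(t_n)$. These vectors span a dense subspace by the Stone--Weierstrass theorem. The closed convex hull of a uniformly bounded compact set of Baire-one functions consists of Baire-one functions \cite{BFT}. So $t\mapsto\int x_t\,d\mu$ is Baire-one for each Radon probability $\mu$ on $Z$, and hence for each $\mu\in C(Z)^*$.
\end{Remark}

The dual of a separable space is weakly compactly generated only when it is separable. For all such duals we can now decide whether the characterization holds.

\begin{Corollary}\label{Cor:Dual}
Let $Y$ be a separable Banach space and $X=Y^*$. The following are equivalent:
\begin{enumerate}
\item $Y$ has no subspace isomorphic to $\ell_1$;
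\item {\rm(i)} and {\rm(ii)} are equivalent for every family such that each function $x\mapsto\I x(b)$ is Borel on $(B_{Y^*},\sigma(Y^*,Y))$;
\item {\rm(i)} and {\rm(ii)} are equivalent for every family with separable fibers.
\end{enumerate}
\end{Corollary}

\begin{proof}
By \cite{OR}, (1) holds if and only if every element of $Y^{**}$ is the weak-$*$ limit of a sequence from $Y$. In that case the identity map of $(B_{Y^*},\sigma(Y^*,Y))$ is a Baire parametrization of $X$, and Theorem \ref{Th:Main}(a) gives (2) and (3).

Conversely, let $\{y_j\}$ be norm dense in $B_Y$, and put $\J_{1/j}=\co\{y_1,\dots,y_j\}$ and $\J_0=B_{Y^{**}}$. This family is of the kind considered in both (2) and (3), and $\I x(1/j)\to-\|x\|=\I x(0)$. If $0$ is $c$-regular, every element of $B_{Y^{**}}$ is the limit of a sequence from $Y$. This gives (1).
\end{proof}

We finish the section with three examples, all built in the same way. Let $A=J\cup\{\infty\}$ be the one-point compactification of a countably infinite set. For a set $\Gamma$ we identify $\{0,1\}^\Gamma$ with the space of its subsets. Let $Z_a\subset\{0,1\}^\Gamma$, $a\in A$, be nonempty closed sets with the following property:
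\begin{itemize}
\item[$(*)$] for each finite $F\subset\Gamma$ and all but finitely many $j\in J$,
\[\{z\cap F:z\in Z_j\}=\{z\cap F:z\in Z_\infty\}.\]
\end{itemize}
Then $Z=\bigcup_a\{a\}\times Z_a$ is compact. Let $X=C(Z)$, and let $\J_a$ be the set of Radon probabilities on $\{a\}\times Z_a$, which we identify with $Z_a$. We have $\I x(a)=\min_{z\in Z_a}x(a,z)$, so all lower envelopes are continuous by $(*)$. Recall that if $Z$ is scattered, then its Radon measures are atomic, $C(Z)$ is an Asplund space, and the dual ball is sequentially compact.

\begin{Example}\label{Ex:Asplund}
\emph{There are an Asplund space and a family satisfying $\J0$--$\J3$, with continuous envelopes and with finite dimensional fibers $\J_j$ for $j\ne\infty$, such that $\infty$ is $c_1$-regular but not $c$-regular.}

The construction is a variant of Rothberger's gap. Let $\mathfrak b$ be the least size of a subset of $\N^{\N}$ that is unbounded under eventual domination $\le^*$. Fix an unbounded $\le^*$-increasing sequence $(f_\alpha)_{\alpha<\mathfrak b}$.

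There are nondecreasing unbounded functions $h_\alpha\in\N^{\N}$, $\alpha<\mathfrak b$, such that $h_\alpha(n)\le n$, and $h_\beta<h_\alpha$ eventually when $\alpha<\beta$. To obtain $h_\beta$, take a strictly increasing $f$ that eventually dominates each function $r\mapsto\min\{n:h_\alpha(n)>r\}$, $\alpha<\beta$, and put $h_\beta(n)=\max(\{0\}\cup\{r:f(r)\le n\})$.

Let $J=\N\times\N$. For $j=(m,k)$ set
\[d_\alpha(j)=\begin{cases}m,&k\le f_\alpha(m),\\ m+k,&k>f_\alpha(m),\end{cases}
\qquad g_\alpha(j)=d_\alpha(j)+h_\alpha(d_\alpha(j)).\]
Then $d_\alpha(j)\to\infty$ as $j\to\infty$. If $\alpha<\beta$, then $d_\beta\le d_\alpha$ off a finite set, and so $g_\beta<g_\alpha$ off a finite set. Let $\Gamma$ consist of the functions $g_\alpha$ and the constant functions $1,2,\dots$ on $J$. It is linearly ordered by strict inequality off a finite set. Let $Z_\infty$ be the set of its initial segments, and let $Z_j$ consist of the sets
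\[z_{j,i}=\{g\in\Gamma:g(j)\le i\},\qquad0\le i\le2(m+k).\]
For finite $F\subset\Gamma$ and almost all $j$, the values $g(j)$, $g\in F$, are distinct, correctly ordered, and lie in $[1,2(m+k)]$. This gives $(*)$.

Let $p\in Z_\infty$ be the set of constant functions. The segments contained in $p$ form a convergent sequence with its limit, and those containing $p$ form a copy of $[0,\mathfrak b]$. Hence $Z$ is scattered, and $\J0$, $\J1$ and $\J3$ hold. A segment other than $p$ is empty or has a largest element $g$, and is accordingly the limit of $z_{j,0}$ or of $z_{j,g(j)}$. So $\J2$ holds.

Every infinite subset of $J$ contains a sequence of distinct points along which either $m$ is constant or $m\to\infty$. Along it, $z_{j,m+k-1}$ or $z_{j,m-1}$, respectively, converges to $p$. Thus along such a sequence every Dirac measure in $\J_\infty$ is the limit of a selection. By dominated convergence the same is true of countable convex combinations of Dirac measures, that is, of all members of $\J_\infty$. Hence $\infty$ is $c_1$-regular.

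Suppose now that $\mu_j\in\J_j$ converge to $\delta_p$ as $j\to\infty$ in $J$. For each $m$ choose $f(m)$ so that
\[\mu_{(m,f(m))}\{z:\text{the constant }2m+1\text{ belongs to }z\}>1/2.\]
For some $\alpha$ we have $f(m)\le f_\alpha(m)$ for infinitely many $m$. For these $m$ and $j=(m,f(m))$ we get $g_\alpha(j)\le2m$, and so $\mu_j\{z:g_\alpha\in z\}>1/2$. This is impossible because $g_\alpha\notin p$. Hence $\infty$ is not $c$-regular.
\end{Example}

\begin{Example}\label{Ex:Mono}
\emph{There are a space of density $\aleph_1$ with monolithic dual ball and a family satisfying $\J0$--$\J3$, with continuous envelopes, such that $\infty$ is $c_2$-regular but not $c_1$-regular.} Thus neither the separability of the fibers in (b) nor property (C) in (c) can be omitted.

We use Todorcevic's function $\rho:[\omega_1]^2\to\N$ from \cite{T1}, with $\rho(\alpha,\alpha)=0$. The sets $z_{j,\beta}=\{\alpha\le\beta:\rho(\alpha,\beta)\le j\}$ are finite, and for $\alpha<\beta<\gamma$,
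\[\rho(\alpha,\gamma)\le\max\{\rho(\alpha,\beta),\rho(\beta,\gamma)\},\qquad
\rho(\alpha,\beta)\le\max\{\rho(\alpha,\gamma),\rho(\beta,\gamma)\}.\]
Let $J=\N$ and $\Gamma=\omega_1$. Let $Z_j$ be the closure of $\{\emptyset\}\cup\{z_{j,\beta}:\beta<\omega_1\}$. Let $Z_\infty$ be the set of initial segments of $\omega_1$, a copy of $[0,\omega_1]$. If $j$ bounds $\rho$ on a finite set $F$, the first inequality shows that each $z_{j,\beta}\cap F$ is an initial segment of $F$. All nonempty initial segments occur for $\beta\in F$. So $(*)$ holds.

If $\alpha<\beta$ belong to the same member of $Z_j$, then $\rho(\alpha,\beta)\le j$ by the second inequality, and hence $z_{j,\alpha}\subsetneq z_{j,\beta}$ by the first. So for each $r$ the clopen sets $\{z\in Z_j:\alpha\in z\}$ with $|z_{j,\alpha}|=r$ are pairwise disjoint. A Radon measure on $Z_j$ therefore charges these sets for only countably many $\alpha$, and by regularity it is carried by the subsets of a countable ordinal. Measures on $Z_\infty$ are atomic. It follows that any countably many measures on $Z$ are carried by one of the metrizable compact sets
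\[\{(a,z)\in Z:z\subset\delta\}\cup\{(\infty,\omega_1)\},\qquad\delta<\omega_1.\]
Hence $B_{X^*}$ is monolithic, and $\J0$, $\J1$ and $\J3$ hold. The Dirac measures at $\emptyset$ give $\J2$. By Proposition \ref{Prop:C2}, $\infty$ is $c_2$-regular. On the other hand, any countably many measures from $\bigcup_{j\in J}\J_j$ vanish on $\{z:\delta\in z\}$ for some $\delta<\omega_1$. So no sequence of them converges to the Dirac measure at $(\infty,\omega_1)$.
\end{Example}

\begin{Example}
\emph{Under the continuum hypothesis, property {\rm(C)} alone is not sufficient in Theorem \ref{Th:Main}.} The recursion below is of the kind used in \cite{AMR}.

Let $J=\N$ and $W_j=\{j\}\times\{0,\dots,j\}$. We build an almost disjoint collection $\Gamma$ of subsets of $\bigcup_jW_j$, each of which meets all but finitely many $W_j$. Start with the rows $\{(j,n):j\ge n\}$. List in length $\omega_1$ all sequences $(\mu_j)$, where $\mu_j$ is a probability on $W_j$. At a given stage, let $V_1,V_2,\dots$ be the sets chosen so far. If $\mu_j(V_n)\not\to0$ for some $n$, do nothing. Otherwise take $n_j\to\infty$ with $\mu_j(V_1\cup\dots\cup V_{n_j})\to0$, and add the set
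\[V=\bigcup_j\big(W_j\setminus(V_1\cup\dots\cup V_{n_j})\big).\]
It is almost disjoint from each $V_n$, and $\mu_j(V)\to1$.

Let $Z_j$ consist of the sets $\{V\in\Gamma:w\in V\}$, $w\in W_j$, and let $Z_\infty$ consist of the subsets of $\Gamma$ with at most one element. Then $(*)$ holds, and by construction no selection converges to the Dirac measure at $\emptyset$. The space $X$ contains a copy of $c_0$ with quotient isomorphic to $c_0(\Gamma)$. Since (C) is a three-space property \cite{P2}, $X$ has property (C).
\end{Example}

\section{Gauge functions and steepest descent directions}\label{Sec:Descent}

A family $\J$ determines the ordering cones and the gauge function
\[K_a=\{x:x^*(x)\ge0\text{ for all }x^*\in\J_a\},\qquad
G(a,x)=\max_{x^*\in\J_a}x^*(x)=-\I(-x)(a).\]
For a linear map $U:\R^n\to X$ let $\nu[a,U]$ be the unique minimizer of
\[G(a,U\nu)+\tfrac12|\nu|^2,\qquad\nu\in\R^n,\]
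where $|\cdot|$ is the Euclidean norm. When $U=DF(\alpha)$, this is the $K_a$-steepest descent direction of $F$ at $\alpha$ \cite{DS,G}. So continuity in $(a,U)$ gives continuity of the directions for any objectives $F_s$ such that $DF_s(\alpha)$ is jointly continuous in $(s,\alpha)$.

A converse requires some normalization, because $\nu$ vanishes identically if every fiber contains $0$. We call $\J$ \emph{normalized} if there is $e\in X$ with $x^*(e)=1$ for all $x^*$ in all fibers. Examples are fibers of probability measures and, in multi-objective optimization, subsets of the standard simplex.

\begin{Theorem}\label{Th:Descent}
Let $\J$ be a normalized family and $a\in A$. The following are equivalent:
\begin{enumerate}
\item for every $n$, the map $(b,U)\mapsto\nu[b,U]$ is continuous at each point with $b=a$;
\item for every linear $U:\R\to X$, the map $b\mapsto\nu[b,U]$ is continuous at $a$;
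\item $G$ is continuous at each point of $\{a\}\times X$.
\end{enumerate}
Under any of the hypotheses {\rm(a)--(c)} of Theorem \ref{Th:Main}, they hold if and only if the fibers are uniformly bounded near $a$ and $a$ is $c$-regular.
\end{Theorem}

\begin{proof}
If each $G(\cdot,x)$ is continuous at $a$, then the fibers near $a$ are bounded by some constant $c$, as in the proof of Theorem \ref{Th:Main}. The functions $G(b,\cdot)$ are then $c$-Lipschitz for $b$ near $a$. So (3) is equivalent to condition (i) of that theorem, and the last assertion will follow from the rest.

Assume (3), let $(b_k,U_k)\to(a,U)$, and put $\nu_k=\nu[b_k,U_k]$. Comparison with $\nu=0$ gives $|\nu_k|\le2c\|U_k\|$ for large $k$. By (3), every cluster point of $\{\nu_k\}$ minimizes $G(a,U\nu)+\frac12|\nu|^2$. Hence $\nu_k\to\nu[a,U]$, which is (1). Clearly (1) implies (2).

Assume (2). Fix $x\in X$ and $\lambda>G(a,x)$, and let $U\nu=\nu(x-\lambda e)$. For $\nu\ge0$ the function to be minimized at $b$ equals $\nu(G(b,x)-\lambda)+\nu^2/2$. Since that function is convex on $\R$,
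\[\max\{\nu[b,U],0\}=\max\{\lambda-G(b,x),0\}.\]
The left side is continuous at $a$, and the right side is positive at $a$. Therefore $G(\cdot,x)$ is continuous at $a$, and (3) follows.
\end{proof}

\begin{Remark}
The last assertion of Theorem \ref{Th:Descent} fails in general spaces, even for pointed cones. In Example \ref{Ex:Asplund} replace $\J_a$ by $\frac12(\J_a+P(Z))$, where $P(Z)$ is the set of all Radon probabilities on $Z$. The new fibers separate the points of $X$, so the cones are pointed. The new family is normalized, satisfies $\J0$--$\J3$, and has a continuous gauge function. If $\frac12(\mu_j+\mu_j')\to\delta_p$ for probabilities $\mu_j$ and $\mu_j'$, then $\mu_j\to\delta_p$. Hence $\infty$ is still not $c$-regular. In particular, \cite[Theorem 4.1(c)]{G} also needs a hypothesis such as those of Theorem \ref{Th:Main}.
\end{Remark}

\end{document}
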